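# The Covering Canadian Traveller Problem with Limited Edge Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Covering Canadian Traveller Problem ($k$-CCTP), a traveller has to tour a known complete metric graph in which up to $k$ edges turn out to be blocked. An optimal offline tour never needs an edge more than twice. We ask how often a competitive online traveller has to use the same edge, and show that for a constant competitive ratio the answer is $\Theta(\log k)$. We give a deterministic polynomial-time $O(1)$-competitive algorithm that traverses every edge $O(\log k)$ times, and a matching lower bound that also holds for randomized algorithms. If each edge may be traversed only a fixed number $t\ge2$ of times, the optimal ratio on $n$ vertices, with any number of blocked edges, is $\Theta(n^{1/\lfloor t/2\rfloor})$. In terms of $k$, it is $\Theta(\sqrt k)$ for $t\in\{2,3\}$, and for larger fixed $t$ we determine the exponent up to a factor of two.

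## 1 Introduction

Papadimitriou and Yannakakis [12] proposed the Canadian Traveller Problem as a model of routing with an unreliable map. Some edges are blocked, and the traveller finds this out only at one of their endpoints. In the covering variant of Huang and Liao [8], the map is a complete metric graph, and the traveller must visit all vertices and come back. With at most $k$ blocked edges, this variant is called $k$-CCTP. As in earlier work, the set of blocked edges is fixed and its removal leaves the graph connected.

So far, algorithms for $k$-CCTP have been judged by the length of their tours. Hahn and Xefteris [7] reduced the problem to Online Graph Exploration, for which Baligács, Coester and Zbysiński [4] recently gave a constant-competitive algorithm. Together, these results give a constant ratio for $k$-CCTP.

A short tour may still use a single road very often, which matters when the roads that remain open are fragile. We call the largest number of traversals of one edge the *load* of a tour. Offline, load two comes for free. Online, depth-first search also has load two, and so does the first phase of the algorithm in [7]. The exploration phase, however, postpones expensive edges and comes back for them later. Is this repeated travel necessary? To our knowledge, the question has not been studied.

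**Our Contribution.** We show that a constant competitive ratio for $k$-CCTP can be achieved with load $O(\log k)$, deterministically, in polynomial time and without knowing $k$ (Corollary 3). The main step strengthens the result of [4]: a graph whose edge costs are positive and within a factor $R$ of each other can be explored with constant ratio and load $O(1+\log R)$ (Theorem 2).

We then show that every $\rho$-competitive algorithm for $k$-CCTP, even a randomized one, has expected load $\Omega(\log k/\log(2\rho))$ on some instance (Theorem 4). Finally, we consider a fixed load bound $t\ge2$ and put $h=\lfloor t/2\rfloor$. The optimal ratio as a function of $n$ is then $\Theta(n^{1/h})$. As a function of a known bound $k$, it lies between $\Omega(k^{1/(2h)})$ and $O(k^{1/(h+1)})$ (Theorems 4 and 6).

The map is essential for these upper bounds. Without it, a deterministic algorithm needs load $\Omega(n)$ to achieve any ratio that depends on $n$ alone.

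## 2 Related Work

**Online Graph Exploration Problem.** The problem goes back to Kalyanasundaram and Pruhs [9]. Nearest Neighbor [13] and hierarchical depth-first search [11] are $O(\log n)$-competitive. Baligács [3] and Klimm [10] obtained $O(\log n/\log\log n)$ by spacing the thresholds of the hierarchical search more widely. Our algorithm for fixed load is a search of this kind. The best published deterministic lower bound is 4 [2]. That paper also uses extra vertices to hide where an edge leads, as our lower bound does.

Our main algorithm builds on the constant-competitive algorithm of [4], whose analysis concerns total length only. We use their theorem on separated families as a black box. Our depots and threads adapt their clusters and cluster paths, and our separation argument follows theirs. To control the load, we let the length of an edge grow exponentially with its use, an idea from online routing [1]. The new work lies in keeping the exploration correct and competitive while distances grow.

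**Canadian Traveller Problem.** Bar-Noy and Schieber [5] studied the problem of reaching one destination with at most $k$ blocked edges. Its optimal deterministic ratio is $2k+1$ [14].

**Covering Canadian Traveller Problem.** Huang and Liao [8] obtained the ratio $O(\sqrt k)$ for $k<n-1$ by repeatedly following a fixed tour and skipping vertices. We use this technique in Theorem 6. Hahn and Xefteris [7] follow the tour once and then explore the skipped vertices, which gave them the ratio $O(\log k)$. Theorem 1 is a version of their reduction that also preserves load.

## 3 Preliminaries

We first fix the two models and the two performance measures, and then state the result from [4] that we need. Logarithms are to base two.

**Definition of $k$-CCTP.** The traveller knows a complete graph $G=(V,E)$ on $n$ vertices, positive costs $c$ satisfying the triangle inequality, and a start vertex $s$. At most $k$ edges are blocked, where we assume $k\ge2$. The other edges are *open* and form a connected spanning graph $H$. Visiting a vertex reveals which of its edges are open. The traveller must visit every vertex and return to $s$ along open edges.

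**Definition of the Online Graph Exploration Problem.** The task is the same, but the graph is an arbitrary connected undirected graph and is not known in advance. Visiting a vertex reveals its neighbours and the costs of its edges.

**Competitive Ratio and Load.** We write $\mathrm{OPT}$ for the cost of an optimal offline tour and $\mathrm{MST}$ for the cost of a minimum spanning tree of the usable graph. Recall that $\mathrm{MST}\le\mathrm{OPT}\le2\,\mathrm{MST}$. An algorithm is $\rho$-competitive if its expected cost on every instance is at most $\rho\cdot\mathrm{OPT}$.

The load of a tour is the maximum number of traversals of an edge, counting both directions. An optimal tour has load at most two, since deleting two of three or more copies of an edge leaves a connected Eulerian multigraph.

**Separated Families.** Consider a connected graph whose edge lengths $\ell$ are powers of two, and a power of two $W$, which we call a *scale*. A path is *$W$-light* if each of its edges has length less than $W$. Let $d_W(u,v)$ be the minimum length of a $W$-light path from $u$ to $v$, or $\infty$ if there is none. Throughout, $\gamma=64$.

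A set $F$ of edges, each with a designated endpoint, is *separated* if for every scale $W$:

- **(S1)** $d_W(x,y)\ge\gamma W$ for each edge $\{x,y\}\in F$ of length $W$;
- **(S2)** $d_W(u,v)\ge\gamma W$ whenever $u$ and $v$ are the designated endpoints of two distinct edges of $F$ of length $W$.

**Theorem A** ([4, Theorem 9]). *The total length of a separated set is at most eight times the length of a minimum spanning tree.*

## 4 Solving $k$-CCTP with Low Load

We begin with the reduction to exploration. The compressed graph of [7] has an edge for a shortest known path between each pair of skipped vertices. Many of these paths can share one real edge, so low load in the compressed graph need not give low load in $G$. We use edge-disjoint paths instead. We also use the map to bring all costs within a factor $k$ of each other.

**Theorem 1.** *Suppose that an exploration algorithm is $\rho$-competitive and has load at most $L$ on all graphs whose costs are positive and within a factor $k$ of each other. Then $k$-CCTP has an $(11\rho+3)$-competitive algorithm with load at most $L+2$.*

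*Proof.* Compute a tour $s=v_1,\dots,v_n,v_1$ of $G$ with Christofides' algorithm [6]. Its length $\Lambda$ is at most $\frac32\mathrm{OPT}$.

The traveller considers $v_2,\dots,v_n$ in turn. They move to $v_i$ if the edge from their current vertex is open, and skip $v_i$ otherwise. This traces a simple path $Q$ with $c(Q)\le\Lambda$, along which they then return to $s$. Let $U$ be the set of skipped vertices and $\kappa=|U|$. Each skipped vertex accounts for a different blocked edge, so $\kappa\le k$. If $\kappa=0$, we are done.

For each $u\in U$ with an open edge to $Q$, let $\{u,a(u)\}$ be a cheapest such edge. Let $A$ consist of $s$ and the vertices $a(u)$. The graph $G'$ has vertex set $U\cup A$ and three kinds of edges:

- the open edges inside $U$;
- the edges $\{u,a(u)\}$;
- one edge for each subpath of $Q$ between consecutive vertices of $A$, with the cost of that subpath.

Every cost is at most $\Lambda$. We raise all costs below $\Lambda/\kappa$ to $\Lambda/\kappa$. The traveller knows the edges of $G'$ at a vertex upon visiting it, so they can run the exploration algorithm on $G'$.

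Contracting $Q$ in $H$ gives a graph with a spanning tree of cost at most $\mathrm{OPT}$ that uses only edges of the first two kinds. Adding the edges of the third kind gives a spanning tree of $G'$. It has at most $2\kappa$ edges, so its raised cost is at most $\mathrm{OPT}+\Lambda+2\Lambda$. The traveller therefore pays at most
$$2\Lambda+2\rho(\mathrm{OPT}+3\Lambda)\le(11\rho+3)\,\mathrm{OPT}.$$
The edges of $G'$ represent edge-disjoint paths in $H$, so the load is at most $L+2$. ∎

Next, we need the exploration algorithm. The idea is to pretend that edges wear out: an edge doubles in length after a fixed number of uses, and eventually becomes too long to be chosen. We shall see that the added length is a small fraction of what the traveller pays anyway.

Growing lengths could leave unfinished work far from the traveller. To prevent this, we lengthen only edges on a walk that the traveller has yet to retrace.

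**Theorem 2.** *There is a deterministic polynomial-time $O(1)$-competitive exploration algorithm for graphs with positive costs that traverses each edge $e$ at most $O(1+\log(c_{\max}/c(e)))$ times, where $c_{\max}$ is the largest cost.*

*Proof.* Round each cost up to a power of two when it is revealed, and call the result the *weight* $w(e)$. Let $M\le2\,\mathrm{OPT}$ be the minimum weight of a spanning tree. A *boundary edge* has exactly one visited endpoint. The edge by which a vertex is first entered is its *discovery edge*.

*Lengths.* The algorithm occasionally *charges* an edge. With $B=432\gamma$, an edge that has been charged $\mathrm{ch}(e)$ times has length
$$\ell(e)=w(e)\cdot2^{\lfloor\mathrm{ch}(e)/B\rfloor}.$$
Only traversed edges are charged. The distances $d_W$ refer to the current lengths in the whole graph, so they never decrease.

A visited vertex $v$ is *$W$-settled* if every $u$ with $d_W(v,u)<2\gamma W$ has been visited. A settled vertex stays settled. The traveller can test this condition, because every path from $v$ is known up to its first unvisited vertex. If $v$ is $W$-settled, all $W$-light paths from $v$ of length below $2\gamma W$ are known.

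*Depots and threads.* For each scale $W$, some $W$-settled vertices are permanently declared *$W$-depots*. A $W$-depot $p$ *covers* a boundary edge of weight $W$ with visited endpoint $x$ if $d_W(p,x)<\gamma W$. A depot is *empty* if it covers no boundary edge. An empty depot stays empty, since it is settled and distances do not decrease.

The algorithm also stores walks in the visited graph, called *$W$-threads*. Each thread has two *ends*, which may lie at the same vertex. An end may carry a discovery edge as its *tag*. Initially there are no depots or threads.

A *task of scale $W$* at a $W$-settled vertex $v$ is either an uncovered boundary edge of weight $W$ at $v$, or an end of a $W$-thread at $v$.

*The algorithm.* The traveller maintains a *stack*, which is a walk from $s$ to their current vertex. Initially it consists of $s$ alone.

> **Algorithm WEAR.** Repeat the following, where $z$ is the current vertex.
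>
> 1. If there is a task of some scale $W$ at a vertex $v$ with $d_W(z,v)<2\gamma W$, perform an *operation of scale $W$*:
>    - Walk to $v$ along a shortest $W$-light path, the *approach*.
>    - Call SERVE on the task. It may walk one further shortest $W$-light path, the *extension*.
>    - Append the entire walk of this operation to the stack.
>    - Charge once each edge that lies on the approach or the extension.
> 2. Otherwise, walk back along the last edge of the stack and remove it. If the stack has no edge, stop.

> **Function SERVE,** for a task of scale $W$ at $v$. Use the first case that applies.
>
> - **Open.** The task is a boundary edge $e=\{v,y\}$. Make $v$ a $W$-depot and traverse $e$. Create a $W$-thread consisting of $e$, and tag its end at $y$ with $e$.
> - **Join.** The task is an end of a thread $T$, and another $W$-thread has an end at a vertex $v'$ with $d_W(v,v')<\gamma W$. Walk a shortest $W$-light path to $v'$. Concatenate the two threads through this extension. The two joined ends disappear.
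> - **Discard.** The task is an end of a thread $T$ that contains no nonempty $W$-depot. Delete $T$.
> - **Advance.** Walk along $T$ from the served end to the first nonempty $W$-depot $p$, removing the walked part from $T$. Choose an edge $e$ covered by $p$. Walk a shortest $W$-light path to its visited endpoint and traverse $e$. Append this extension and $e$ to $T$, and make $e$ the tag of the moved end.

Each case preserves the property that every nonempty $W$-depot lies on a $W$-thread.

Let $P$ be the set of discovery edges and $I\subseteq P$ the set of those traversed in Open. Let $P_W$ and $I_W$ be their subsets of weight $W$. An operation of scale $W$ either adds an edge to $P_W$ or reduces the number of $W$-threads by one. Only Open creates threads, so there are at most $|I_W|$ Join and Discard operations of scale $W$. Hence there are at most $2|P_W|$ operations of scale $W$ in all. In particular, the algorithm stops, and it does so at $s$.

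*Correctness.* We claim that the following holds between iterations:

> $(*)$ For every task of scale $W$ at $v$, some vertex $u$ on the stack has $d_W(v,u)<2\gamma W$.

It holds initially. Step 2 preserves it, since that step is taken only when $z$ is not such a vertex $u$ for any task.

Now consider a task that exists after an operation, at a vertex $v$ outside the new stack. Newly visited vertices and newly placed ends lie on the stack. So $v$ was visited before the operation, and the boundary edge or end was already there. We find a path from $v$ that meets the new stack and, before the operation, was $W$-light and shorter than $2\gamma W$.

- If the task existed before, $(*)$ provides the path.
- If $v$ was not $W$-settled, take a path to an unvisited vertex that witnessed this. Since $v$ is now settled, that vertex has just been visited or an edge of the path has just been charged. Either way, the path meets the stack.
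- If the boundary edge was covered, take a shortest $W$-light path to a covering depot. One of its edges has just been charged, so it meets the stack.

Cut the path at its first vertex on the stack. Both endpoints of every edge just charged are on the stack, so the lengths on this prefix are unchanged. This proves $(*)$.

When the algorithm stops, $(*)$ shows that no task is left. Suppose that a boundary edge remains, and choose one of minimum weight $W$. Then every visited vertex is $W$-settled. There is no $W$-thread, since its ends would be tasks. Thus all $W$-depots are empty, and the chosen edge is a task, a contradiction. So all vertices are visited. They are then settled at every scale, and no thread remains.

*Load.* An edge $e$ is charged only while $\ell(e)$ is smaller than the largest weight $w_{\max}$. Hence $\mathrm{ch}(e)\le B\log(w_{\max}/w(e))$.

The edge lies on at most $\mathrm{ch}(e)$ approaches. It is added to a thread at most $\mathrm{ch}(e)+1$ times, and each added copy is walked at most once more, when Advance removes it. Step 2 retraces each of these traversals once. The number of traversals of $e$ is therefore at most $6\,\mathrm{ch}(e)+4$, as required.

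*Cost.* In an operation of scale $W$, the approach has weight less than $2\gamma W$. The edges added to a thread have weight less than $(\gamma+1)W$. Counting traversals as above, the total cost is at most
$$\sum_W 2|P_W|\cdot2\bigl(2\gamma+2(\gamma+1)\bigr)W=(16\gamma+8)\,w(P).\tag{1}$$

Let $\ell^*$ and $d_W^*$ be the final lengths and distances, and put $\Delta=\sum_e(\ell^*(e)-w(e))$. An increase from length $a$ to $2a$ requires $B$ charges at length $a$. The edges charged in one operation have total length less than $3\gamma W$. Thus
$$\Delta\le\frac1B\sum_W2|P_W|\cdot3\gamma W=\frac{w(P)}{72}.\tag{2}$$

It remains to bound $w(P)$, for which we follow [4, Lemmas 6 and 8]. Every discovery edge becomes the tag of one end, and that end stays at the discovered vertex as long as it has this tag. Call the edge *retired* if Advance replaces the tag. All other tags disappear in Join or Discard operations, at most two at a time. So the discovery edges that are not retired have total weight at most $2w(I)$. We make three observations.

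1. Every $\{x,y\}\in P_W$ satisfies $d_W^*(x,y)\ge\gamma W$. Indeed, just before the discovery of $y$, some $W$-depot $p$ had $d_W(p,x)<\gamma W$. Since $p$ was settled, $d_W(p,y)\ge2\gamma W$.

2. The depots $p,p'$ of two edges of $I_W$ satisfy $d^*_W(p,p')\ge\gamma W$, because the later edge was uncovered when it was served.

3. Let $e\in P_W$ be retired, with discovered vertex $y$. At most one edge $f\in P_W$ is retired later and has a discovered vertex $y'$ with $d^*_W(y,y')<\gamma W$. To see this, consider the start of the operation that retires $e$. Then $y$ is settled and $d_W(y,y')<\gamma W$, so $y'$ is already visited. Hence $f$ is currently the tag of an end at $y'$. Since Join does not apply, this is the other end of the same thread.

By the third observation, we can colour the retired edges greedily with two colours, in reverse order of retirement, so that equally weighted edges of one colour have discovered vertices at $d^*_W$-distance at least $\gamma W$. Call the colour classes $R_1$ and $R_2$.

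Let $F\in\{I,R_1,R_2\}$. The edges of $F$ with $\ell^*(e)=w(e)$ form a separated set for the lengths $\ell^*$. By Theorem A, they weigh at most $8(M+\Delta)$. Every other edge of $F$ has $w(e)\le\ell^*(e)-w(e)$. Hence $w(F)\le8M+9\Delta$, and (2) gives
$$w(P)\le w(R_1)+w(R_2)+2w(I)\le32M+36\Delta\le32M+\tfrac12w(P).$$
So $w(P)\le64M$, and by (1) the cost is $O(\mathrm{OPT})$.

Finally, only scales that occur as edge weights matter. There are at most two operations per vertex, and each adds at most one simple path and one edge to a thread. All tests are shortest-path computations, so the running time is polynomial. ∎

Neither WEAR nor the reduction uses the value of $k$. Combining them gives our main upper bound.

**Corollary 3.** *There is a deterministic polynomial-time $O(1)$-competitive algorithm for $k$-CCTP with load $O(\log k)$. It does not need to know $k$.*

We now show that this load is optimal. Our instances contain a few dead-end paths whose edges grow geometrically in cost. Each is hidden among many paths that start in the same way but whose most expensive edge is unnecessary. At each expensive edge, the traveller must either risk wasting its cost or leave and come back later.

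**Theorem 4.** *The following statements hold for deterministic and randomized algorithms.*

1. *Every $\rho$-competitive algorithm for $k$-CCTP has expected load $\Omega(\log k/\log(2\rho))$ on some instance.*
2. *Fix $t\ge2$ and let $h=\lfloor t/2\rfloor$. On instances with at most $n$ vertices and at most $k$ blocked edges, every algorithm whose load never exceeds $t$ has competitive ratio $\Omega(\min\{n,\sqrt k\}^{1/h})$. The hidden constant depends on $t$.*

*Proof.* Let $h\ge1$ and $q\ge2$ be integers, and put $N=(4q)^h$. Every vertex has a position on the real line. The edge between vertices at positions $x$ and $y$ costs $\max\{1,|x-y|\}$, which defines a metric.

For $\alpha\in\{0,1\}^h$, let $x_j(\alpha)=\sum_{i=j}^h\alpha_iq^i$, and let $\alpha^{(j)}$ be $\alpha$ with bit $j$ flipped. The open graph has three parts.

- **Hubs.** For each $\alpha$, there is a hub at position $x_1(\alpha)$. The hubs are joined by a path in order of position. One of them is $s$.

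- **Spurs.** At each hub $\alpha$, we attach a pendant path
$$\alpha,\ a_0,\ b_1,\ a_1,\ b_2,\ a_2,\ \dots,\ b_h,\ a_h.$$
Here $a_0$ is at $x_1(\alpha)$. For $j\ge1$, $b_j$ is at $x_j(\alpha)$ and $a_j$ is at $x_j(\alpha^{(j)})$. Thus $\{b_j,a_j\}$ costs $q^j$.

- **Arches.** A pair of hubs $\{\alpha,\beta\}$ has *level* $j$ if $j$ is the largest index at which they differ. Such a pair is joined by $m_j=2^{h-j+2}q^{h-j+1}$ arches. An arch consists of new copies of the spurs of $\alpha$ and $\beta$ up to $b_j$, attached to these hubs and with the same positions. A *middle edge* of cost $q^j$ joins its two copies of $b_j$.

All other edges are blocked. We permute the names of the non-hub vertices at each position uniformly at random. The map is the same for every outcome.

Each hub belongs to $2^{j-1}$ pairs of level $j$. So level $j$ has $2^{h+j-2}$ pairs and $Nq^{1-j}$ arches. Deleting the middle edges leaves a spanning tree. A spur up to $b_j$ costs at most $2\sum_{i=0}^{j-1}q^i\le4q^{j-1}$, so the arches of one level contribute at most $8N$ to this tree. The spurs contribute at most $2^h\cdot4q^h\le2N$, and the hub path at most $N$. Hence
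$$\mathrm{OPT}\le22hN.$$
Every edge costs at least one. The instance therefore has at most $12hN\le(96q)^h$ vertices and at most $(96q)^{2h}$ blocked edges.

A spur is *interrupted at level $j$* if the traveller visits its hub between their first visits to its vertices $a_{j-1}$ and $a_j$. If a spur is interrupted at $D$ levels, its first edge is traversed at least $2D+2$ times.

A pair $\pi$ of level $j$ *fails* if neither of its spurs is interrupted at level $j$. Let $\varphi_\pi$ be the probability of this event. Let $X_\pi$ be the number of arches of $\pi$ whose middle edge is traversed. The next lemma, whose proof follows this one, says that failures are expensive.

**Lemma 5.** *Every pair $\pi$ of level $j$ satisfies $\mathbb E[X_\pi]\ge(m_j\varphi_\pi^2-1)/2$.*

Let $\varphi_j$ be the average of $\varphi_\pi$ over level $j$, and let $\varphi$ be the average of $\varphi_1,\dots,\varphi_h$. By the lemma and convexity, the expected cost is at least
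$$\sum_{j=1}^h q^j\,2^{h+j-2}\,\frac{m_j\varphi_j^2-1}{2}\ \ge\ \frac{hN}{2}\Bigl(q\varphi^2-\frac14\Bigr).$$
A $\rho$-competitive algorithm has expected cost at most $22\rho hN$, and so
$$q\varphi^2\le45\rho.\tag{3}$$

For the first statement, take $q=\lceil180\rho\rceil$ and $h=\lfloor\log k/(2\log(96q))\rfloor$. The statement is trivial if $h=0$. Otherwise, (3) gives $\varphi\le\frac12$. Each spur belongs to $2^{j-1}$ pairs of level $j$, so in expectation at least $2^{h-1}(1-\varphi_j)$ spurs are interrupted at that level. Averaged over the $2^h$ spurs, the expected number of interruptions is at least $h(1-\varphi)/2\ge h/4$. The expected load is therefore at least $2+h/2$, and this also holds for some fixed naming of the vertices.

For the second statement, take $q=\lfloor\min\{n,\sqrt k\}^{1/h}/96\rfloor$. The statement is trivial if $q<2$. Suppose that no pair fails in some run. We claim that for each $j\ge0$ and each choice of the bits $j+1,\dots,h$, some hub with these bits has a spur interrupted at all levels $1,\dots,j$.

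This is clear for $j=0$. For the inductive step, take the two hubs provided for the two values of bit $j$. They form a pair of level $j$, so one of their spurs is also interrupted at level $j$.

For $j=h$, the claim gives load at least $2h+2>t$. Thus some pair fails in every run, and $\sum_\pi\varphi_\pi\ge1$. Each level has at most $4^h$ pairs, so $\varphi\ge1/(h4^h)$. Now (3) gives $\rho\ge q/(45h^216^h)$. ∎

*Proof of Lemma 5.* Let $\pi=\{\alpha,\beta\}$ and $r=m_j+1$. Each arch of $\pi$ has two *stems*, which run from the hubs to its two copies of $a_{j-1}$. We call these two stems a *couple* and their last vertices its *tips*. The corresponding parts of the two spurs form one more couple, the *true* couple.

Call the middle edges of $\pi$ and the edges $\{b_j,a_j\}$ of the two spurs *rungs*. All $r$ couples have the same pattern of positions. Each of the $r+1$ rungs joins position $x_j(\alpha)$ to position $x_j(\beta)$.

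Condition on the random bits of the algorithm, on the set of named couples, on the set of named rungs, and on the names of all other vertices. What remains is a uniform choice of the true couple, together with a uniform assignment of the rungs to the $r-1$ arches and the two spurs.

A couple is *reached* when one of its tips is first visited. Nothing beyond its tips is seen before then. In particular, exchanging the rungs of the two spurs does not change which tip of the true couple is visited first. Call the rung attached to that tip the *own rung* of the true couple. The own rung of any other couple is its middle edge. The remaining outcomes then correspond bijectively to a choice of the true couple and an injective assignment of own rungs. We condition on this assignment as well. The true couple is still uniform.

Compare the runs in which $C$ and $C'$, respectively, are true. They agree until one of these two couples is reached, because no edge in which the graphs differ is seen earlier. Suppose that $C$ is reached first. The runs then continue to agree until the traveller has visited a hub or crossed the own rung of $C$. Until then, the traveller is on one stem of $C$ or at the near endpoint of that rung, and these vertices have the same open edges in both graphs.

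We can therefore number the couples $C_1,\dots,C_r$ so that, when $C_i$ is true, the first $i$ couples reached are $C_1,\dots,C_i$ in this order. Call $C_i$ *bold* if, after reaching it, the traveller crosses its own rung before visiting a hub. This is the same whichever of $C_i,\dots,C_r$ is true.

Let $g$ couples be bold. If the true couple is not bold, the spur reached first is interrupted at level $j$. So $\pi$ fails with conditional probability at most $g/r$. If the true couple is the $i$-th bold one, then $X_\pi\ge i-1$. The conditional expectation of $X_\pi$ is thus at least
$$\frac{g(g-1)}{2r}\ge\frac{r(g/r)^2-1}{2}.$$
Averaging over the conditioning and applying Jensen's inequality proves the lemma. ∎

**Remark.** Without a map, two spurs suffice to force linear load. Attach two paths $s,a_0,b_1,a_1,\dots,b_h,a_h$ to $s$, with cost $q^j$ on $\{b_j,a_j\}$ and cost one elsewhere. This graph has $n=4h+3$ vertices.

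Suppose that a deterministic exploration algorithm interrupts neither path at level $j$. Cut both paths after $b_j$ and join the two vertices $b_j$ by an edge of cost $q^j$. With suitable vertex names, the algorithm sees no difference until it has crossed this edge, although the optimum is now at most $8hq^{j-1}$. If its ratio is bounded by a function of the number of vertices, this is impossible for large $q$. So every level has an interruption, and the load is at least $h+2>n/4$.

It remains to give an upper bound for fixed load. We use hierarchical depth-first search [11] with widely spaced thresholds [3, 10]. At the lowest level, we skip along a fixed tour as in [8].

**Theorem 6.** *Let $h\ge1$, and let $\lambda=n^{1/h}$ or, if $k$ is known, $\lambda=k^{1/(h+1)}$. There is a deterministic $O(h^2\lambda)$-competitive algorithm for $k$-CCTP with load at most $2h$.*

*Proof.* Compute a tour of $G$ of length $\Lambda\le\frac32\mathrm{OPT}$. For $1\le j\le h$, put $\theta_j=\Lambda\lambda^{j-h}$, and let $H_j$ consist of the open edges of cost at most $\theta_j$. Note that $H_h=H$. Cut the tour into $m\le2\lambda^{h-1}$ *blocks* of consecutive vertices, each of length at most $\theta_1$.

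The traveller calls SEARCH$(s,h)$, which is defined as follows.

> **SEARCH$(v,1)$.** Run depth-first search in $H_1$ from $v$. On first arriving at a vertex, prefer the next unvisited vertex in the cyclic order of its block to which it has an open edge. An edge chosen by this rule is a *skip edge*.
>
> **SEARCH$(v,j)$ for $j>1$.** Call SEARCH$(v,j-1)$. Then walk around the tree of discovery edges built by that call, using each edge twice. Whenever the current vertex has an edge of $H_j$ to an unvisited vertex $y$, traverse it, call SEARCH$(y,j)$, and return along it.

By induction on $j$, a call made when $v$ is the only visited vertex of its component of $H_j$ visits exactly that component. Indeed, for $j>1$, the call finishes each component of $H_{j-1}$ as soon as it enters it, and runs a depth-first search on these components.

Only discovery edges are used, and each is traversed at most twice per level. So the load is at most $2h$, and it suffices to show that the discovery edges cost $O(h\lambda)\,\mathrm{OPT}$.

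A discovery edge chosen at level $j>1$ enters a new component of $H_{j-1}$. The number of such edges is therefore at most the number of edges of cost above $\theta_{j-1}$ in a minimum spanning tree of $H$. They cost at most $\theta_j\cdot\mathrm{OPT}/\theta_{j-1}=\lambda\,\mathrm{OPT}$ in total.

The edges chosen at level one cost at most $n\theta_1$. This equals $\lambda\Lambda$ if $\lambda=n^{1/h}$.

For the other value of $\lambda$, consider a block that contains $k'$ blocked edges. The skip edges partition its vertices into paths, say $R$ of them. When the last vertex of a path is first visited, its edges to all unvisited vertices of the block are blocked. Hence $\binom R2\le k'$.

A skip edge costs no more than the arc it spans on the cycle through the block, and this cycle has length at most $2\theta_1$. Split each path greedily into *laps* and a remainder, where a lap is a minimal sequence of edges whose arcs go at least once around the cycle. A lap costs at most $4\theta_1$, and a remainder at most $2\theta_1$.

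Suppose that the block has $S$ laps. Each lap skips the last vertex of every later lap, which requires a blocked edge. These edges are distinct for distinct pairs of laps, so $\binom S2\le k'$.

Every other discovery edge of level one enters the first vertex of a path and costs at most $\theta_1$. The block thus contributes at most $(3R+4S)\theta_1\le7(1+\sqrt{2k'})\theta_1$. By the Cauchy–Schwarz inequality, all blocks together contribute at most
$$7\theta_1\bigl(m+\sqrt{2km}\bigr)\le14\Lambda\bigl(1+\sqrt{k\lambda^{1-h}}\bigr)=14\Lambda(1+\lambda),$$
where we used $k=\lambda^{h+1}$. ∎

## 5 Concluding Remarks

We have shown that load $\Theta(\log k)$ is necessary and sufficient for a constant competitive ratio in $k$-CCTP. For every fixed load bound $t\ge2$, we have also determined the order of the optimal ratio as a function of $n$. Randomization changes neither answer. The constants in Theorem 2 are large, and we have not tried to optimize them.

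Two gaps remain. For fixed $t\ge4$ and $h=\lfloor t/2\rfloor$, we do not know where between $1/(2h)$ and $1/(h+1)$ the exponent of $k$ lies. Our lower bound blocks almost all edges, so sparser sets of blocked edges might improve it.

The second gap concerns slowly growing ratios. For known $k$ and $\rho\ge\max\{2,\log^3k\}$, Theorem 6 with $h=\lceil3\log k/\log\rho\rceil$ gives ratio $O(\rho)$ and load $O(1+\log k/\log\rho)$, matching Theorem 4. Whether this trade-off is also attainable for all smaller non-constant $\rho$ is open.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM* 44(3), 1997.

[2] J. Baligács. A lower bound of 4 for online graph exploration. arXiv:2607.15113, 2026.

[3] J. Baligács. Sublogarithmic online graph exploration. arXiv:2611.14827, 2026.

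[4] J. Baligács, C. Coester and M. Zbysiński. Constant-competitive online graph exploration. arXiv:2612.00170, 2026.

[5] A. Bar-Noy and B. Schieber. The Canadian Traveller Problem. *SODA*, 1991.

[6] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Carnegie Mellon University, 1976.

[7] N. Hahn and M. Xefteris. The Covering Canadian Traveller Problem revisited. arXiv:2304.14319, 2023.

[8] Y. Huang and C.-S. Liao. The Canadian Traveller Problem revisited. *ISAAC*, 2012.

[9] B. Kalyanasundaram and K. Pruhs. Constructing competitive tours from local information. *Theoretical Computer Science* 130, 1994.

[10] M. Klimm. A sublogarithmic competitive algorithm for online graph exploration. arXiv:2611.14755, 2026.

[11] N. Megow, K. Mehlhorn and P. Schweitzer. Online graph exploration: New results on old and new algorithms. *Theoretical Computer Science* 463, 2012.

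[12] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.

[13] D. Rosenkrantz, R. Stearns and P. Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing* 6(3), 1977.

[14] S. Westphal. A note on the $k$-Canadian Traveller Problem. *Information Processing Letters* 106(3), 2008.
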